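# A Phase Rule for Curvature-Calibrated Quasi-Posteriors in Misspecified Moment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-calibrated quasi-Bayesian (CCQB) updating evaluates the weighting matrix of a moment-based quasi-posterior at the mean of that same quasi-posterior. We ask whether the result concentrates when the moment restrictions are false, and show that it need not. Self-consistency can hold several separated modes in a tie on an open set of data distributions. For generic normalizations of the moments and misspecification of any size, the calibrated quasi-posterior is asymptotically a mixture of at most $J+1$ Gaussian distributions, where $J$ is the parameter dimension. Its limiting weights are nonrandom and free of the prior, and its center is root-$N$ normal. Conversely, in every misspecified overidentified model, any distribution on affinely independent interior points is the unique limit for some equivalent form of the moments. Multimodal fixed points are unstable under the calibration iteration and can remain so for every choice of step sizes. For binomial counts fitted by the Poisson mean and variance, concentration fails exactly when the success probability exceeds one half.

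## 1 Introduction

Quasi-posteriors built from a quadratic form in sample moments permit Bayesian computation without a likelihood (Chernozhukov and Hong, 2003), but they require a weighting matrix. Tanaka (2026) chooses this matrix by a fixed-point condition: it must be the inverse moment covariance at the mean of the quasi-posterior that it generates. Under correct specification, the resulting CCQB map is a local contraction with modulus of order $N^{-1/2}$, and the calibrated quasi-posterior is asymptotically Gaussian. Its center then agrees to first order with the iterated generalized method of moments (GMM) estimator.

The two procedures nevertheless differ in structure. Iterated GMM updates through a minimizer, which can jump as the weight changes, so it may have no fixed point. CCQB updates through a mean, which moves continuously, so it has a fixed point on any compact convex parameter space. What does the calibrated quasi-posterior look like when iterated GMM has nothing to converge to? More generally, which limits can it have?

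This paper answers these questions for smooth moments on a compact convex parameter space. When the minimizer jumps across the calibration center, the fixed point settles on the jump. The competing modes then receive exactly the masses needed to reproduce that center as their mean. A tie that would be a coincidence under a prescribed weight is thus maintained by the calibration itself.

We establish three main results. First, we derive a mixture version of the Bernstein–von Mises theorem, a central limit theorem for the center and the mode probabilities, and the derivative of the calibration map. Second, we show that generic interior limits are supported on affinely independent points, so that there are at most $J+1$ modes. Third, we show that every such limit occurs in every misspecified overidentified model, once the moments are suitably normalized. We also solve a standard mean–variance model, in which the phenomenon occurs without any change of normalization.

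The closest econometric work is Hansen and Lee (2021), who establish existence and asymptotic normality of iterated GMM when misspecification is mild enough for the update to be a contraction. Bravo (2026) extends their analysis to nonparametric estimating equations under a similar bound. We impose no such bound and allow the minimizer to jump. The dependence of GMM estimands on the weight is studied by Hall and Inoue (2003) and Andrews et al. (2025).

In Bayesian asymptotics, a unique pseudo-true value leads to a single Gaussian limit (Kleijn and van der Vaart, 2012). With tied pseudo-true values, the posterior can oscillate between them indefinitely (Berk, 1966). With tied minima of a deterministic criterion, the limiting weights depend on the prior and the Hessians (Hwang, 1980). The limits found here differ from all three.

Our arguments borrow from game theory. The limiting objects resemble the mixed Berk–Nash equilibria of Esponda and Pouzo (2016), and the finite-sample fixed points resemble the logit equilibria of McKelvey and Palfrey (1995). The use of regularity, genericity, and oddness follows Harsanyi (1973). One construction adapts the cycling mechanism of Shapley (1964). The bound on the number of modes is an analogue of Gibbs's phase rule.

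Section 2 develops the large-sample theory. Section 3 classifies the generic limits, Section 4 treats the mean–variance model, and Section 5 concludes.

## 2 Method

### 2.1 Calibrated quasi-posteriors and the concentration problem

Let $D_1,\dots,D_N$ be independent and identically distributed, and let $\Theta\subset\mathbb R^J$ be compact and convex. The moment vector $m_i(\theta)=m(D_i,\theta)\in\mathbb R^K$ has mean $g(\theta)$ and covariance $C(\theta)$. Its sample mean and sample covariance are $\bar m_N(\theta)$ and $\widehat C_N(\theta)$. The model is *misspecified* if $g$ has no zero in $\Theta$. Define

$$
Q_N(\theta,\vartheta)=\tfrac12\bar m_N(\theta)^\top\widehat C_N(\vartheta)^{-1}\bar m_N(\theta),
\qquad
Q(\theta,\vartheta)=\tfrac12 g(\theta)^\top C(\vartheta)^{-1}g(\theta).
$$

For a prior density $\pi$, the fixed-weight quasi-posterior and the calibration map are

$$
\Pi_{N,\vartheta}(d\theta)\propto e^{-NQ_N(\theta,\vartheta)}\pi(\theta)\,d\theta,
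\qquad
\mathcal T_N(\vartheta)=\int\theta\,\Pi_{N,\vartheta}(d\theta).
$$

A *calibrated center* is a fixed point $\vartheta_N^\star$ of $\mathcal T_N$. The corresponding *calibrated quasi-posterior* is $\Pi_N^\star=\Pi_{N,\vartheta_N^\star}$. We study these exact objects, without Monte Carlo error.

### 2.2 Calibration equilibria

Write $\mathcal M(\vartheta)=\arg\min_{\theta\in\Theta}Q(\theta,\vartheta)$. We call a probability measure $\nu$ on $\Theta$ an *equilibrium* if

$$
\nu\{\mathcal M(\vartheta_\nu)\}=1,\qquad \vartheta_\nu=\int\theta\,\nu(d\theta).
$$

The point-mass equilibria are exactly the fixed points of population iterated GMM.

Suppose that $\mathcal M(\vartheta_\nu)=\{\theta_1,\dots,\theta_r\}\subset\operatorname{int}\Theta$ and $\nu=\sum_a p_a\delta_{\theta_a}$. With derivatives evaluated at $(\theta_a,\vartheta_\nu)$, put

$$
H_a=\frac{\partial^2Q}{\partial\theta\,\partial\theta^\top},\qquad
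R_a=\frac{\partial^2Q}{\partial\theta\,\partial\vartheta^\top},\qquad
b_a=\nabla_\vartheta Q.
$$

Let $E$ and $B$ have columns $\theta_a-\theta_r$ and $b_a-b_r$, respectively, for $a<r$. Define

$$
\Xi=\begin{pmatrix}I_J+\sum_a p_aH_a^{-1}R_a&-E\\ B^\top&0\end{pmatrix},
$$

where only the first block is present if $r=1$. Such an equilibrium is *regular* if every $p_a$ is positive, every $H_a$ is positive definite, and $\Xi$ is nonsingular.

Regularity forces $E$ to have full column rank. The atoms are therefore affinely independent, $r\le J+1$, and the $p_a$ are the barycentric coordinates of $\vartheta_\nu$. Section 3 shows that regularity is generic.

### 2.3 Large-sample properties

**Theorem 2.1.** *Under Assumption A.1 in the Appendix, the following statements hold almost surely.*

*(a) A calibrated center exists for all large $N$. Every weak limit point of a sequence of calibrated quasi-posteriors is an equilibrium.*

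*(b) Let $\nu$ be a regular equilibrium. Some neighborhood of $\vartheta_\nu$ contains exactly one calibrated center $\vartheta_N^\star$ for all large $N$. This center converges to $\vartheta_\nu$, and there are points $\hat\theta_{a,N}\to\theta_a$ such that*

$$
d_{\mathrm{TV}}\Big[\Pi_N^\star,\ \sum_{a=1}^r p_a\,\mathcal N\big(\hat\theta_{a,N},N^{-1}H_a^{-1}\big)\Big]\to0.
$$

*(c) At this center,*

$$
\frac1N D\mathcal T_N(\vartheta_N^\star)\to-\sum_a p_a(\theta_a-\vartheta_\nu)b_a^\top,
\qquad
\frac{\det\{I_J-D\mathcal T_N(\vartheta_N^\star)\}}{N^{r-1}}\to p_1\cdots p_r\det\Xi.
$$

*For each $z\in\mathbb R^J$, $\Pi_{N,\vartheta_N^\star+z/N}$ converges weakly to the distribution with masses proportional to $p_ae^{-b_a^\top z}$ at the $\theta_a$.*

*(d) If all equilibria are regular, their number is finite and odd. For all large $N$, the centers in (b) are then the only calibrated centers.*

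All proofs are in the Appendix.

For $r\ge2$, the determinant formula shows that the spectral radius of $D\mathcal T_N(\vartheta_N^\star)$ is at least of order $N^{(r-1)/J}$. The fixed point is therefore unstable. Part (c) also shows that an error of order $N^{-1}$ in the center can change the limiting quasi-posterior.

To describe sampling variability, let $\Theta_a$ be the set of points of $\Theta$ for which $\theta_a$ is a nearest atom. Put $p=(p_a)_{a<r}$ and $w_N=(\Pi_N^\star(\Theta_a))_{a<r}$. With $\lambda(\theta)=C(\vartheta_\nu)^{-1}g(\theta)$ and $\tilde m_i=m_i-g$, define

$$
\varphi_i(\theta)=\lambda(\theta)^\top\tilde m_i(\theta)-\tfrac12\{\lambda(\theta)^\top\tilde m_i(\vartheta_\nu)\}^2+Q(\theta,\vartheta_\nu),
\qquad
\zeta_i=\begin{pmatrix}\sum_a p_aH_a^{-1}\nabla\varphi_i(\theta_a)\\ \{\varphi_i(\theta_a)-\varphi_i(\theta_r)\}_{a<r}\end{pmatrix}.
$$

**Theorem 2.2.** *In the setting of Theorem 2.1(b),*

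$$
\sqrt N\begin{pmatrix}\vartheta_N^\star-\vartheta_\nu\\ w_N-p\end{pmatrix}
\rightsquigarrow\mathcal N\big(0,\ \Xi^{-1}\operatorname{Var}(\zeta_i)\,\Xi^{-\top}\big).
$$

*If $\operatorname{Var}\{\varphi_i(\theta_a)-\varphi_i(\theta_b)\}>0$ for all $a\ne b$, then $\max_a\Pi_{N,\vartheta_\nu}(\Theta_a)\to1$ in probability.*

If $g$ has a unique zero, which is interior and has a full-rank Jacobian, then $r=1$ and $\Xi=I_J$. The theorems then recover the Gaussian limits of Tanaka (2026).

For $r\ge2$, covariance calibration fails by a factor of order at least $N$: the center fluctuates on the scale $N^{-1/2}$, while the quasi-posterior covariance has a nonzero limit. Self-consistency also has a first-order effect. By the last assertion, even evaluating the sample covariance at the exact limit $\vartheta_\nu$ puts almost all the mass on one random mode.

## 3 Sensitivity to moment normalization

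### 3.1 Generic normalizations

For a nonrandom invertible matrix $A(\theta)$, the functions $m_i(\theta)$ and $A(\theta)m_i(\theta)$ express the same restrictions. They also give the same continuously updated GMM criterion (Hansen et al., 1996). CCQB is invariant when $A$ is constant (Tanaka, 2026). Allowing $A$ to vary lets us define genericity while keeping both the statistical model and the data distribution fixed.

**Theorem 3.1 (Phase rule).** *Let Assumption A.1 hold.*

*(a) Suppose that the model is misspecified and that $g$ and $C$ are infinitely differentiable in $\operatorname{int}\Theta$. For Lebesgue-almost every real polynomial $c$ of degree at most $3J+5$, the moments $e^{c(\theta)}m_i(\theta)$ have the following property. Every equilibrium with $\mathcal M(\vartheta_\nu)\subset\operatorname{int}\Theta$ is regular, and hence has at most $J+1$ atoms.*

*(b) Suppose that all equilibria are regular. Every sufficiently small $C^2$ perturbation of $(g,C)$ preserves the number of equilibria, their regularity, and their numbers of atoms.*

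If the original sets $\mathcal M(\vartheta)$ are all interior, they remain so for small $c$ by compactness. Part (a) then covers every equilibrium.

Part (b) applies to small total-variation changes in the data distribution, within any class on which $\mathbb E\|m_i\|_{C^2}^4$ is bounded. Indeed, the Cauchy–Schwarz inequality makes $(g,C)$ continuous on such a class. A regular multimodal limit therefore persists on an open set of distributions.

### 3.2 Attainable limits

The next result shows that affine independence is the only restriction.

**Theorem 3.2.** *Let Assumption A.1 hold for a misspecified model with $K>J$. Let $\nu$ be any distribution with positive masses on $r$ affinely independent interior points.*

*(a) There is an invertible $C^2$ matrix function $A$ such that $\nu$ is the only equilibrium of the moments $A(\theta)m_i(\theta)$, and it is regular. Thus, almost surely, their calibrated quasi-posterior is unique for all large $N$ and converges weakly to $\nu$.*

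*(b) If $J$ is even and $r=J+1$, then $A$ can be chosen so that the following also holds almost surely for all large $N$. No sequence*

$$
\vartheta^{(s+1)}=(1-\alpha_s)\vartheta^{(s)}+\alpha_s\mathcal T_N(\vartheta^{(s)}),\qquad \alpha_s\in[0,1],
$$

*converges to the calibrated center unless it hits that center exactly.*

The function $A$ is chosen for the given data distribution. By Theorem 3.1(b), the same function gives a unique limit with $r$ atoms for all nearby distributions. The theorem applies, for example, to an overidentified linear instrumental-variables model whose restrictions fail by an arbitrarily small fixed amount.

## 4 Application to a mean–variance model

### 4.1 Model and design

Consider the moments

$$
m_i(\theta)=\big(X_i-\theta,\ (X_i-\theta)^2-\alpha-\beta\theta\big)^\top
$$

with known $\alpha$ and $\beta$. The case $(\alpha,\beta)=(1,0)$ is a standard test problem for misspecification (Schennach, 2007). The case $(0,1)$ imposes the Poisson mean–variance relation.

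Suppose that $\mathbb EX_i^8<\infty$ and that the support of $X_i$ has at least three points. Let $\mu$ be its mean, and let $\sigma^2,\mu_3,\mu_4$ be its central moments. Define

$$
\Delta=\alpha+\beta\mu-\sigma^2,\qquad
\gamma=\frac{\mu_4-\sigma^4-\mu_3^2/\sigma^2}{2\sigma^2}>0,\qquad
v=\frac12\Big(\frac{\mu_3}{\sigma^2}-\beta\Big).
$$

Thus $\Delta$ measures underdispersion. Let $\Theta$ be a compact interval with $\mu\pm|\Delta|^{1/2}$ in its interior, and let $\pi$ be continuous and positive.

### 4.2 Results

**Theorem 4.1.** *This model has exactly one equilibrium $\nu$, and every sequence of calibrated quasi-posteriors converges weakly to $\nu$ almost surely.*

*(a) If $\Delta\le\gamma+v^2$, then $\nu$ is a point mass.*

*(b) If $\Delta>\gamma+v^2$, put $d=(\Delta-\gamma)^{1/2}$. Then $\nu$ is regular, and*

$$
\nu=\frac{d+v}{2d}\,\delta_{\mu+d}+\frac{d-v}{2d}\,\delta_{\mu-d},
\qquad
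\frac{\mathcal T_N'(\vartheta_N^\star)}{N}\to-\frac{d^2-v^2}{\sigma^2}.
$$

*Population iterated GMM has no fixed point.*

*(c) Suppose further that $d^2>3v^2+2|v|\sqrt\Delta$. There are constants $M,\varepsilon>0$ such that, almost surely for all large $N$, every iteration $\vartheta^{(s+1)}=\mathcal T_N(\vartheta^{(s)})$ with $|\vartheta^{(0)}-\mu|\le\sqrt\Delta$ and $|\vartheta^{(0)}-\vartheta_N^\star|\ge M/N$ satisfies*

$$
|\vartheta^{(s+1)}-\vartheta^{(s)}|\ge\varepsilon\qquad\text{for all }s\ge0.
$$

The CCQB stopping rule requires a step of order $N^{-1/2}$, so these iterations never meet it.

For Gaussian data and $(\alpha,\beta)=(1,0)$, we have $\gamma=\sigma^2$ and $v=0$. Concentration fails exactly when $\sigma^2<1/2$. The limit then has equal masses at $\mu\pm(1-2\sigma^2)^{1/2}$.

For $\operatorname{Binomial}(n,q)$ data with $n\ge2$ and the Poisson moments,

$$
\Delta=nq^2,\qquad \gamma=(n-1)q(1-q),\qquad v=-q.
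$$

Hence $\Delta-\gamma-v^2=(n-1)q(2q-1)$, and concentration fails exactly when $q>1/2$. For $n=20$ and $q=3/4$, the center tends to $14.25$. The limiting quasi-posterior has masses of about $0.635$ at $12.23$ and $0.365$ at $17.77$, whatever the prior. The condition in (c) also holds in this case.

## 5 Conclusion

Under misspecification, calibration at the quasi-posterior mean can differ from iterated GMM at first order. Its generic interior limits are exactly the distributions on the vertices of a simplex. Multimodal limits persist under perturbations of the data distribution, although the corresponding fixed points are unstable under the calibration iteration. A failure of that iteration to stop can therefore reflect the target itself and need not be a simulation problem.

Our results assume smooth moments, independent observations, and a compact convex parameter space. The classification of limits with modes on the boundary remains open.

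# Appendix

## A Regularity conditions and proofs

We first approximate the quasi-posterior separately around each mode. We then treat the mode probabilities as additional unknowns. This replaces a fixed-point equation whose derivative diverges by a system that converges in $C^1$.

### A.1 Regularity conditions

**Assumption A.1.**

1. $\Theta$ is compact and convex with nonempty interior, and $\pi$ is continuous and strictly positive on $\Theta$.
2. The observations are independent and identically distributed, $m_i\in C^2(\Theta)$, and $\mathbb E\|m_i\|_{C^2}^4<\infty$.
3. $C(\theta)$ is positive definite for every $\theta\in\Theta$.

The uniform strong law, applied to $m_i$, $m_im_i^\top$, and their derivatives, gives $Q_N\to Q$ in $C^2(\Theta^2)$ almost surely. Except in the proof of Theorem 2.2, we argue deterministically on this event.

The definitions in Section 2.2 apply to any $C^2$ criterion. We will use the following invariance. Replacing $Q$ by $f(Q,\vartheta)$, where $f$ is $C^2$ and $\partial_1f>0$, preserves the equilibria and their regularity. Indeed, the minimizers share a value of $Q$ and satisfy $\nabla_\theta Q=0$, so $H_a$, $R_a$, and $B$ are all multiplied by one positive number.

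### A.2 Sensitivity to the calibration center

**Lemma A.1.** *If $\vartheta_N\to\bar\vartheta$, every weak limit point of $\Pi_{N,\vartheta_N}$ is supported on $\mathcal M(\bar\vartheta)$.*

*Proof.* Let $G=Q(\cdot,\bar\vartheta)-\min_\theta Q(\theta,\bar\vartheta)$ and fix $\epsilon>0$. Once $\|Q_N(\cdot,\vartheta_N)-Q(\cdot,\bar\vartheta)\|_\infty\le\epsilon$,

$$
\Pi_{N,\vartheta_N}(G>4\epsilon)\le e^{-N\epsilon}\Big/\int_{\{G<\epsilon\}}\pi(\theta)\,d\theta.
$$

The denominator is positive, and the portmanteau theorem completes the proof. ∎

Fix a regular equilibrium $\nu$. Choose a small closed ball $U$ around $\vartheta_\nu$. For $\vartheta\in U$ and $\tilde Q$ close to $Q$ in $C^2$, the function $\tilde Q(\cdot,\vartheta)$ is uniformly strongly convex on a ball around $\theta_a$. On the part of $\Theta_a$ outside the ball of half that radius, it exceeds its value at $\theta_a$ by a fixed amount. It therefore has a unique minimizer $\tilde t_a(\vartheta)$ in $\Theta_a$, which is interior. With $\tilde F_a(\vartheta)$ denoting the minimum, there is a uniform constant $c_0>0$ such that

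$$
\tilde Q(\theta,\vartheta)-\tilde F_a(\vartheta)\ge c_0\|\theta-\tilde t_a(\vartheta)\|^2,\qquad\theta\in\Theta_a. \tag{1}
$$

The implicit function theorem gives

$$
D\tilde t_a=-\tilde Q_{\theta\theta}^{-1}\tilde Q_{\theta\vartheta},\qquad \nabla\tilde F_a=\nabla_\vartheta\tilde Q, \tag{2}
$$

with the right sides evaluated at $(\tilde t_a(\vartheta),\vartheta)$. Write $(t_a,F_a)$ when $\tilde Q=Q$, and $(\hat t_{a,N},\hat F_{a,N})$ when $\tilde Q=Q_N$. By (1) and (2), $(\tilde t_a,\tilde F_a)\to(t_a,F_a)$ in $C^1(U)$ as $\tilde Q\to Q$ in $C^2$.

Define the corresponding quasi-posterior quantities by

$$
t_{a,N}(\vartheta)=\int\theta\,\Pi_{N,\vartheta}(d\theta\mid\Theta_a),
\qquad
F_{a,N}(\vartheta)=-\frac1N\log\Big\{N^{J/2}\int_{\Theta_a}e^{-NQ_N(\theta,\vartheta)}\pi(\theta)\,d\theta\Big\}.
$$

**Lemma A.2.** *Uniformly on $U$,*

$$
t_{a,N}-\hat t_{a,N}=o(N^{-1/2}),\qquad F_{a,N}-\hat F_{a,N}=O(N^{-1}).
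$$

*Moreover, $(t_{a,N},F_{a,N})\to(t_a,F_a)$ in $C^1(U)$. If $\vartheta_N\to\vartheta_\nu$, then $\Pi_{N,\vartheta_N}(\cdot\mid\Theta_a)$ is within $o(1)$ of $\mathcal N(\hat t_{a,N}(\vartheta_N),N^{-1}H_a^{-1})$ in total variation.*

*Proof.* By compactness, it suffices to consider sequences $\vartheta_N\to\bar\vartheta\in U$. Let $H=Q_{\theta\theta}$ and $R=Q_{\theta\vartheta}$ at $(t_a(\bar\vartheta),\bar\vartheta)$. Write $\hat t=\hat t_{a,N}(\vartheta_N)$ and $\theta=\hat t+z/\sqrt N$. Taylor's theorem gives, for each $z$,

$$
\mathbf 1_{\Theta_a}(\theta)\,e^{-N\{Q_N(\theta,\vartheta_N)-\hat F_{a,N}(\vartheta_N)\}}\pi(\theta)\to\pi\{t_a(\bar\vartheta)\}\,e^{-z^\top Hz/2}.
$$

By (1), the left side is at most $\|\pi\|_\infty e^{-c_0\|z\|^2}$. Dominated convergence proves the two rates and the total-variation statement.

Differentiation under the integral gives

$$
\nabla F_{a,N}=\mathbb E_a(\nabla_\vartheta Q_N),\qquad Dt_{a,N}=-N\operatorname{Cov}_a(\theta,\nabla_\vartheta Q_N),
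$$

where the subscript denotes the quasi-posterior conditioned on $\Theta_a$. The first expression tends to $\nabla F_a(\bar\vartheta)$. The second equals $-\operatorname{Cov}_a\{z,k_N(z)\}$, where

$$
k_N(z)=\sqrt N\{\nabla_\vartheta Q_N(\hat t+z/\sqrt N,\vartheta_N)-\nabla_\vartheta Q_N(\hat t,\vartheta_N)\}.
$$

This function converges to $R^\top z$ and is bounded by a constant times $\|z\|$. Hence $Dt_{a,N}(\vartheta_N)\to-H^{-1}R=Dt_a(\bar\vartheta)$. ∎

### A.3 The equilibrium equations

For $w=(w_a)_{a<r}$, put $w_r=1-\sum_{a<r}w_a$ and define

$$
\Phi(\vartheta,w)=\begin{pmatrix}\vartheta-\sum_a w_at_a(\vartheta)\\ \{F_a(\vartheta)-F_r(\vartheta)\}_{a<r}\end{pmatrix}.
$$

At $x_\nu=(\vartheta_\nu,p)$, we have $\Phi=0$ and, by (2), $D\Phi=\Xi$.

**Lemma A.3.** *There are closed balls $V$ around $x_\nu$ and $U'\subset U$ around $\vartheta_\nu$, with all $w_a>0$ on $V$, such that the following hold.*

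*(i) Every $\tilde\Phi$ sufficiently close to $\Phi$ in $C^1(V)$ has exactly one zero in $V$. This zero tends to $x_\nu$ as $\tilde\Phi\to\Phi$.*

*(ii) Let the functions $\tilde t_a$ be uniformly close enough to the $t_a$. If $\vartheta\in U'$ and $\vartheta=\sum_aw_a\tilde t_a(\vartheta)$ for probabilities $w_a$, then $(\vartheta,w)\in V$.*

*(iii) Every $\tilde Q$ sufficiently close to $Q$ in $C^2$ has exactly one equilibrium with mean in $U'$. It is regular and has $r$ atoms.*

*Proof.* Choose $V$ small enough that $\|I-\Xi^{-1}D\Phi\|\le1/4$ on it. For $\tilde\Phi$ close to $\Phi$, the map $x\mapsto x-\Xi^{-1}\tilde\Phi(x)$ sends $V$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point is within $2\|\Xi^{-1}\tilde\Phi(x_\nu)\|$ of $x_\nu$. This proves (i).

For (ii), observe that

$$
E(w-p)=\vartheta-\vartheta_\nu-\sum_aw_a\{\tilde t_a(\vartheta)-\theta_a\}.
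$$

Since $E$ has full column rank, a sufficiently small $U'$ works.

For (iii), form $\tilde\Phi$ from $(\tilde t_a,\tilde F_a)$. An equilibrium with mean $\vartheta\in U'$ has the form $\sum_aw_a\delta_{\tilde t_a(\vartheta)}$. By (ii), all its weights are positive, so the $\tilde F_a(\vartheta)$ coincide and $\tilde\Phi(\vartheta,w)=0$. Conversely, the zero given by (i) defines an equilibrium. It is regular by continuity of the Hessians and of $D\tilde\Phi$. ∎

### A.4 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* We treat existence, local uniqueness, the derivative, and the number of fixed points in turn.

(a) For large $N$, the map $\mathcal T_N$ is continuous and sends $\Theta$ into its interior. Brouwer's theorem gives a fixed point. If calibrated quasi-posteriors converge to $\nu$ along a subsequence, their centers converge to $\vartheta_\nu$. Lemma A.1 shows that $\nu$ is an equilibrium.

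(b) The mass $\Pi_{N,\vartheta}(\Theta_a)$ is proportional to $e^{-NF_{a,N}(\vartheta)}$. Thus $\vartheta\in U$ is a calibrated center with cell masses $w_a$ if and only if

$$
\Phi_N(\vartheta,w):=\begin{pmatrix}\vartheta-\sum_aw_at_{a,N}(\vartheta)\\ \{F_{a,N}(\vartheta)-F_{r,N}(\vartheta)+N^{-1}\log(w_a/w_r)\}_{a<r}\end{pmatrix}=0.
$$

By Lemma A.2, $\Phi_N\to\Phi$ in $C^1(V)$. Lemma A.3(i)–(ii) gives exactly one calibrated center in $U'$, with $x_N=(\vartheta_N^\star,w_N)\to x_\nu$. The mixture approximation follows from Lemma A.2 with $\hat\theta_{a,N}=\hat t_{a,N}(\vartheta_N^\star)$.

(c) Put $\Omega_N=\operatorname{diag}(w_N)-w_Nw_N^\top$, whose determinant is the product of all $r$ cell masses. Direct differentiation gives

$$
D\Phi_N(x_N)=\begin{pmatrix}Y_N&-E_N\\ B_N^\top&N^{-1}\Omega_N^{-1}\end{pmatrix}\to\Xi,
$$

where $E_N\to E$, $B_N\to B$, and $Y_N$ is bounded. The derivative of the first $r-1$ cell masses with respect to $\vartheta$ is $-N\Omega_NB_N^\top$. Consequently,

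$$
I_J-D\mathcal T_N(\vartheta_N^\star)=Y_N+NE_N\Omega_NB_N^\top.
$$

The first limit follows because $E_N\Omega_NB_N^\top\to\sum_ap_a(\theta_a-\vartheta_\nu)b_a^\top$. The right side is also a Schur complement in $D\Phi_N(x_N)$, so its determinant is $N^{r-1}\det\Omega_N\det D\Phi_N(x_N)$. This gives the second limit. The last assertion follows from

$$
N\{F_{a,N}(\vartheta_N^\star+z/N)-F_{a,N}(\vartheta_N^\star)\}\to b_a^\top z.
$$

(d) Equilibria are characterized by

$$
\int Q(\theta,\vartheta_\nu)\,\nu(d\theta)=\min_\theta Q(\theta,\vartheta_\nu), \tag{3}
$$

so they form a weakly compact set. By Lemma A.3(iii), they are isolated and have distinct means. Their number is therefore finite, and (a) and (b) match them one-to-one with the calibrated centers for large $N$.

Since $\mathcal T_N$ takes values in $\operatorname{int}\Theta$, a straight-line homotopy to a constant interior point shows that $\mathrm{id}-\mathcal T_N$ has Brouwer degree one. Its zeros are nondegenerate by (c). Each contributes $\pm1$ to the degree, so their number is odd. ∎

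*Proof of Theorem 2.2.* The delta method gives

$$
\sqrt N(Q_N-Q)(\theta_a,\vartheta_\nu)=N^{-1/2}\sum_i\varphi_i(\theta_a)+o_p(1),
$$

and the same expansion holds for the gradient in $\theta$. The summands have mean zero and finite variance. Expanding the first-order condition for $\hat t_{a,N}$ and applying Lemma A.2 yields

$$
\begin{aligned}
t_{a,N}(\vartheta_\nu)&=\theta_a-H_a^{-1}\nabla_\theta Q_N(\theta_a,\vartheta_\nu)+o_p(N^{-1/2}),\\
F_{a,N}(\vartheta_\nu)&=Q_N(\theta_a,\vartheta_\nu)+O_p(N^{-1}).
\end{aligned}
$$

Hence $\sqrt N\Phi_N(x_\nu)=N^{-1/2}\sum_i\zeta_i+o_p(1)$. Integrating $D\Phi_N$ along the segment from $x_\nu$ to $x_N$ gives

$$
0=\Phi_N(x_\nu)+\{\Xi+o_p(1)\}(x_N-x_\nu),
$$

which proves the central limit theorem.

Under $\Pi_{N,\vartheta_\nu}$, the log odds of any two cells, divided by $\sqrt N$, converge to a nondegenerate normal law. All pairwise log odds therefore diverge in absolute value in probability. This proves the last assertion. ∎

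### A.5 Proof of Theorem 3.1

We use the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2). If a smooth map $(x,c)\mapsto G_c(x)$ is a submersion and $Z$ is a submanifold of its target, then $G_c$ is transverse to $Z$ for almost every $c$. In particular, $G_c$ then misses $Z$ if the codimension of $Z$ exceeds the dimension of $x$.

*Proof.* (a) The new criterion is $e^{2c(\theta)-2c(\vartheta)}Q$. Since $Q>0$, the invariance in Section A.1 allows us to work with

$$
L_c(\theta,\vartheta)=\log Q(\theta,\vartheta)+2c(\theta).
$$

In this part, $H_a$, $R_a$, $B$, and $\Xi$ refer to $L_c$.

Fix $r\le J+2$. Let $x=(\theta_1,\dots,\theta_r,w)$ range over distinct interior points and real weights summing to one, subject to $\vartheta=\sum_aw_a\theta_a\in\operatorname{int}\Theta$. This is an open set of dimension $n=rJ+r-1$. Define

$$
\Psi_c(x)=\Big(\{\nabla_\theta L_c(\theta_a,\vartheta)\}_{a\le r},\ \{L_c(\theta_a,\vartheta)-L_c(\theta_r,\vartheta)\}_{a<r}\Big)\in\mathbb R^n.
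$$

Polynomials of degree at most $3r-1\le3J+5$ can match arbitrary values, gradients, and Hessians at $r$ distinct points. To see this, choose affine functions $l_{ab}$ with $l_{ab}(\theta_a)=1$ and $l_{ab}(\theta_b)=0$, multiply $\prod_{b\ne a}l_{ab}^3$ by a suitable quadratic, and sum over $a$. It follows that $(x,c)\mapsto(\Psi_c(x),H_1,\dots,H_r)$ has a surjective derivative in $c$ alone. For almost every $c$ and all $r\le J+2$, transversality gives three properties:

1. $D\Psi_c$ is nonsingular at every zero of $\Psi_c$.
2. No zero has $w_a=0$, because this hyperplane has dimension $n-1$.
3. No zero has a singular $H_a$, because the symmetric matrices of each rank below $J$ form a submanifold of positive codimension.

Take an equilibrium $\nu$ with interior minimizers. By Carathéodory's theorem, $\vartheta_\nu=\sum_{a\le r}p_a\theta_a$ for $r\le J+1$ distinct minimizers and positive weights. These give a zero of $\Psi_c$. Any further minimizer could be appended with weight zero, contradicting property 2. Thus $\mathcal M(\vartheta_\nu)=\{\theta_1,\dots,\theta_r\}$, and property 3 makes each $H_a$ positive definite.

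Suppose that $(\dot\vartheta,\dot w)$ lies in the kernel of $\Xi$, and put $\dot\theta_a=-H_a^{-1}R_a\dot\vartheta$. The first block equation says that $\dot\vartheta=\sum_ap_a\dot\theta_a+E\dot w$. Hence

$$
D\Psi_c\,(\dot\theta_1,\dots,\dot\theta_r,\dot w)=\big(\{H_a\dot\theta_a+R_a\dot\vartheta\}_a,\ B^\top\dot\vartheta\big)=0.
$$

Property 1 gives $\dot\theta_a=0$ and $\dot w=0$, and therefore $\dot\vartheta=0$. Thus $\Xi$ is nonsingular. The minimizers are then affinely independent, so $\nu=\sum_ap_a\delta_{\theta_a}$, and $\nu$ is regular.

(b) Equation (3) passes to the limit under uniform convergence of criteria and weak convergence of measures. All equilibria of a sufficiently close criterion therefore have means in the finitely many balls $U'$, which may be taken disjoint. Lemma A.3(iii) completes the proof. ∎

### A.6 Proof of Theorem 3.2

The proof has four steps. We realize an explicit criterion by normalization, verify regularity, and then treat (a) and (b).

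*Proof.* Translate the parameter so that $\vartheta_\nu=0$, and put $\varrho=\max_\Theta\|\theta\|$. Let $L$ be an orthogonal $J\times J$ matrix whose symmetric part is positive or negative definite. For $\ell\ge\varrho$, define

$$
\psi(\theta)=1+\prod_a\|\theta-\theta_a\|^2,
\qquad
Q^\circ(\theta,\vartheta)=\frac{\psi(\theta)}2\cdot\frac{\ell^2+\|\theta+L\vartheta\|^2}{\ell^2+\|\theta\|^2}.
$$

*Step 1: Normalization.* Write $\mathbb R^K=\mathbb R^J\times\mathbb R\times\mathbb R^{K-J-1}$, and set

$$
g^\circ(\theta)=\Big\{\frac{\psi(\theta)}{\ell^2+\|\theta\|^2}\Big\}^{1/2}(\theta,\ell,0),
\qquad
\Lambda(\vartheta)(x,y,z)=(x+yL\vartheta/\ell,\ y,\ z).
$$

Then $\Lambda$ is invertible and $2Q^\circ=\|\Lambda(\vartheta)g^\circ(\theta)\|^2$. The fields $e=C^{-1/2}g$ and $e^\circ=\Lambda g^\circ$, with all factors evaluated at $\theta$, are $C^2$ and nowhere zero.

There is a $C^2$ orthogonal matrix function $O(\theta)$ that sends $e/\|e\|$ to $e^\circ/\|e^\circ\|$. Indeed, for unit vectors $x\ne-y$, the matrix $2(x+y)(x+y)^\top/\|x+y\|^2-I$ is orthogonal and sends $x$ to $y$. Given a $C^2$ unit field $u$, compose these matrices along $u(k\theta/n)$ for $k=0,\dots,n$. By uniform continuity, one large $n$ works for all $\theta$, and the product sends $u(0)$ to $u(\theta)$. Doing this for both fields, and matching their values at zero by a constant orthogonal matrix, gives $O$.

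Now put

$$
\kappa=\|e^\circ\|/\|e\|,\qquad A=\kappa\,\Lambda^{-1}O\,C^{-1/2}.
$$

Then $Ag=g^\circ$ and $ACA^\top=\kappa^2(\Lambda^\top\Lambda)^{-1}$. The moments $Am_i$ satisfy Assumption A.1 and have criterion $Q^\circ(\theta,\vartheta)/\kappa(\vartheta)^2$. By the invariance in Section A.1, it suffices to find the equilibria of $Q^\circ$.

*Step 2: Regularity.* Since $Q^\circ(\cdot,0)=\psi/2$, the measure $\nu$ is the only equilibrium with mean zero. At its atoms,

$$
H_a=\prod_{b\ne a}\|\theta_a-\theta_b\|^2\,I_J,\qquad
R_a=O(\ell^{-2}),\qquad
b_a=\frac{L^\top\theta_a}{\ell^2+\|\theta_a\|^2}.
$$

As $\ell\to\infty$, we have $\ell^{2(r-1)}\det\Xi\to\det(E^\top LE)$, interpreted as one when $r=1$. This limit is nonzero because $E^\top LE$ has a definite symmetric part. Hence $\nu$ is regular for large $\ell$.

*Step 3: Proof of (a).* Take $L=I_J$, and suppose that some equilibrium has mean $\vartheta\ne0$. Its support contains a minimizer $\theta$ with $\vartheta^\top\theta\ge\|\vartheta\|^2$, so

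$$
2Q^\circ(\theta,\vartheta)\ge1+\frac{3\|\vartheta\|^2}{2\ell^2}.
$$

Since $\nu$ has mean zero, some atom satisfies $\vartheta^\top\theta_a\le0$. For this atom, $2Q^\circ(\theta_a,\vartheta)\le1+\|\vartheta\|^2/\ell^2$, which is a contradiction. Theorem 2.1 gives the remaining claims.

*Step 4: Proof of (b).* The simplex spanned by the atoms now contains a ball of radius $\iota>0$ around zero. Fix $0<\epsilon<\iota/\varrho$. Since $J$ is even, there is a skew-symmetric orthogonal matrix $S$. Take

$$
L=-\epsilon I_J+\sqrt{1-\epsilon^2}\,S.
$$

Suppose that an equilibrium has mean $\vartheta\ne0$, and put $\omega=-L\vartheta/\|\vartheta\|$. Some atom satisfies $\omega^\top\theta_a\ge\iota$. Comparing any minimizer $\theta$ with this atom, and using $\psi\ge1=\psi(\theta_a)$, gives

$$
\frac{\|\vartheta\|-2\omega^\top\theta}{\ell^2+\|\theta\|^2}\le\frac{\|\vartheta\|-2\iota}{\ell^2+\|\theta_a\|^2}.
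$$

Thus $\omega^\top\theta\ge\iota-O(\ell^{-2})$, uniformly in $\vartheta$ and $\theta$. Averaging over the equilibrium gives $\epsilon\|\vartheta\|=\omega^\top\vartheta\ge\iota-O(\ell^{-2})$. This is impossible for large $\ell$, so $\nu$ is again the only equilibrium.

The matrix $\Sigma=\sum_ap_a\theta_a\theta_a^\top/(\ell^2+\|\theta_a\|^2)$ is positive definite. By Theorem 2.1(c),

$$
N^{-1}\Sigma^{-1}\{D\mathcal T_N(\vartheta_N^\star)-I_J\}\to-\kappa(0)^{-2}L,
$$

and the limit has a positive-definite symmetric part. For each large $N$, it follows that

$$
(\vartheta-\vartheta_N^\star)^\top\Sigma^{-1}\{\mathcal T_N(\vartheta)-\vartheta\}\ge0
$$

in a neighborhood of $\vartheta_N^\star$. No step taken from this neighborhood reduces the distance to $\vartheta_N^\star$ in the $\Sigma^{-1}$ norm. A sequence converging to $\vartheta_N^\star$ must therefore eventually equal it. ∎

### A.7 Proof of Theorem 4.1

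*Proof.* Put $u=\theta-\mu$ and $h=2(\vartheta-\mu-v)$. Then $g=(-u,\ u^2-\beta u-\Delta)^\top$. At $\vartheta$, the regression of the second moment on the first has slope $\beta-h$ and residual variance $2\gamma\sigma^2$. Therefore

$$
4\gamma\sigma^2Q=2\gamma u^2+(u^2-hu-\Delta)^2. \tag{4}
$$

The second term has a minimizer with $|u|\le|\Delta|^{1/2}$, namely a real root of smallest modulus, or $h/2$ if there is no real root. All minimizers of (4) over $\mathbb R$ obey the same bound and so lie in the interior of $\Theta$.

Let $y=u-h/2$, so that $\theta-\vartheta=y-v$. Up to a term free of $y$, expression (4) equals

$$
y^4-2(\Delta-\gamma+h^2/4)y^2+2\gamma hy.
$$

Put $d=\max(\Delta-\gamma,0)^{1/2}$. For $h=0$, the minimizers are $y=\pm d$. For $h\ne0$, comparison of $y$ with $-y$ and the first-order condition show that the minimizer is $y=-\operatorname{sgn}(h)z$, where $z>0$ solves

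$$
z^2-\frac{\gamma|h|}{2z}=\Delta-\gamma+\frac{h^2}4. \tag{5}
$$

The left side is strictly increasing in $z$. The solution is thus unique, and it increases continuously and strictly from $d$ to infinity as $|h|$ increases from zero.

An equilibrium requires the mean of $y$ to equal $v$. If $|v|>d$, this happens for exactly one $h$, which is nonzero, and the equilibrium is a point mass. If $|v|\le d$, it happens only for $h=0$, and the mean determines the weights on $\pm d$. In both cases the center lies in $\Theta$, because it is a mean of minimizers. This proves uniqueness, part (a), and the formula for $\nu$. Convergence follows from Theorem 2.1(a).

In case (b), differentiating (4) gives

$$
H_\pm=\frac{2d^2}{\gamma\sigma^2},\qquad b_\pm=\pm\frac d{\sigma^2},\qquad \det\Xi=\frac{4d^2}{\sigma^2}.
$$

Hence $\nu$ is regular, and Theorem 2.1(c) gives the derivative.

For (c), let $I=[\mu-\sqrt\Delta,\mu+\sqrt\Delta]$ and consider the compact set

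$$
\mathcal G=\{(\vartheta,\theta):\vartheta\in I,\ \theta\in\mathcal M(\vartheta)\}.
$$

Set $z=d$ when $h=0$. By (5), $z>|h|/2$, so $|u|=z-|h|/2$ and

$$
u^2+|h||u|=d^2+\frac{\gamma|h|}{2z}\in[d^2,\Delta).
$$

In particular, $|u|<\sqrt\Delta$. On $\mathcal G$ we have $|h|\le2(\sqrt\Delta+|v|)$, so the hypothesis of (c) forces $|u|>|v|$. Also, $|\theta-\vartheta|\ge d-|v|>0$. By compactness, there are $\varepsilon>0$ and a neighborhood $\mathcal G'$ of $\mathcal G$ on which

$$
\theta\in I,\qquad |\theta-\mu-v|\ge\varepsilon,\qquad |\theta-\vartheta|\ge\varepsilon. \tag{6}
$$

We claim that, for some $M$ and all large $N$, $(\vartheta,\mathcal T_N(\vartheta))\in\mathcal G'$ whenever $\vartheta\in I$ and $|\vartheta-\vartheta_N^\star|\ge M/N$.

On a small fixed neighborhood of $\mu+v$, Lemma A.2 gives $(F_{+,N}-F_{-,N})'\ge d/\sigma^2$ and makes the cell means close to $\mu\pm d$. There, the log odds of the two cells at $\vartheta$ differ by at least $Md/\sigma^2$ from their value at $\vartheta_N^\star$, which converges. For large $M$, one cell thus has almost all the mass, and $\mathcal T_N(\vartheta)$ is close to $\mu+d$ or $\mu-d$. Outside this neighborhood, the minimizer is unique, and Lemma A.1 with compactness shows that $\mathcal T_N$ converges to it uniformly. This proves the claim.

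By (6), the next iterate lies in $I$ and differs from the current one by at least $\varepsilon$. Since $\vartheta_N^\star\to\mu+v$, it is also at least $M/N$ from $\vartheta_N^\star$ for large $N$. Induction completes the proof. ∎
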